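# Gaussian Limits and Bootstrap Inference for Riemannian Averaging with Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged Riemannian stochastic gradient descent for principal subspaces when the data have no fourth moment. The score then has infinite variance, and Euclidean theory suggests a stable limit. Compactness of the Grassmann manifold changes the answer. Consider elliptical data whose score has tail index $\beta\in(1,2)$, and steps $\eta_0k^{-\alpha}$ with $\alpha<1/\beta$. The iterates almost surely fail to converge, yet their intrinsic average is asymptotically Gaussian and converges polynomially faster than batch PCA. Its covariance depends on the gradient flow over the whole manifold. We then determine all multiplier laws for which the full-path online bootstrap is consistent in this regime. No law with mean one is consistent, and every law with mean and variance one makes the basic interval undercover. The only nonnegative consistent law is Bernoulli$(1/2)$. Finitely many Bernoulli paths give asymptotically exact confidence balls below, at and above the threshold $\alpha=1/\beta$, without an estimate of the tail index.

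## 1 Introduction

Streaming principal-subspace estimation is a standard example of stochastic approximation on a manifold. With a finite fourth data moment and a localization assumption, the intrinsic average of the iterates is root-$n$ Gaussian with a sandwich covariance (Tripuraneni et al., 2018). Chang, Hu, Jiang and Qiao (2026a) show that randomly weighted copies of the algorithm reproduce this law. In their theory any multiplier with mean one and variance one works, and the geometry does not affect the limit.

We ask what remains when the fourth moment is infinite. A large observation moves a Euclidean iterate arbitrarily far. On a compact manifold it moves the iterate a bounded distance, after which the gradient flow brings it back. An observation $z$ therefore contributes a nonlinear amount $F(z)$ to the average, namely the integral of the displacement along the return trajectory. When such excursions are numerous, the limit is Gaussian with covariance
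$$
V=\frac1{1+\alpha(2-\beta)}\int F(z)\otimes F(z)\,\nu(dz),
$$
where $\nu$ is the tail measure of the score.

The obstacle to proving this is that localization is false. The excursions determine $V$, and they can pass arbitrarily close to saddle points and to the cut locus. The nonlinearity also matters for inference, because multiplying an observation by a weight no longer multiplies its contribution by that weight.

The paper has four main results.

1. We prove a nonlinear influence expansion for the original and weighted averages. It holds for every rank, starting point and step constant, with no clipping or projection of the iterates.
2. We obtain a Gaussian limit for $\alpha<1/\beta$, at a faster rate than batch PCA. We also find the non-Gaussian limits for $\alpha\ge1/\beta$.
3. We classify the consistent multiplier laws in the Gaussian regime, and we bound the coverage of the usual ones strictly below the nominal level.
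4. We show that paths which skip each observation with probability one half give asymptotically exact fixed-path inference in all three regimes.

These results assume a reflection symmetry that all elliptical laws possess. Without it, a bias can dominate the Gaussian fluctuation, and we compute that bias.

### 1.1 Related work

The online multiplier bootstrap is due to Fang, Xu and Yang (2018), and its fixed-path form to Lam and Wang (2026). Guan, Jiang and Na (2026) and Chang, Hu and Liu (2026b) give other inference methods for Riemannian averages. Lunde, Sarkar and Ward (2021) and Xu and Li (2026) treat inference for Oja's algorithm, and Pham, Rinaldo and Sarkar (2026) study averaging in streaming PCA. To our knowledge, all existing limit laws for streaming PCA require a square-integrable score.

For Euclidean averages with infinite variance, Wang et al. (2021) prove stable limits. Their theorem for nonlinear gradients assumes $\alpha>1/\beta$. For affine gradients their limit remains stable below that threshold, in contrast with ours. Blanchet, Glynn and Yang (2026) build confidence regions for the stable regime by self-normalization and subsampling.

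Several ideas used here are borrowed. Chakrabarty and Samorodnitsky (2012) found Gaussian, intermediate and stable limits for sums of truncated heavy-tailed vectors. The picture of isolated jumps followed by relaxation appears in Imkeller and Pavlyukevich (2006). Random half-sampling goes back to Hartigan (1969), and sign resampling under infinite variance to LePage (1992). Our coupling combines a distance with a Lyapunov function, as in Hairer, Mattingly and Scheutzow (2011). Estimators designed for elliptical data, such as that of Tyler (1987), attain the root-$n$ rate. Our subject is the ordinary algorithm, and we make no claim of optimality.

Section 2 describes the procedure, Section 3 states the results, and Section 4 evaluates them in examples. All proofs are in the appendix.

## 2 Methodology

### 2.1 Streaming principal subspaces and intrinsic averaging

Let $\mathcal M=\mathrm{Gr}(r,p)$ with $1\le r<p$, and write $d(x,y)$ for geodesic distance. A point $x=[U]$ has orthonormal basis $U$ and projector $P_x=UU^{\mathsf T}$. Let $Y_1,Y_2,\ldots$ be i.i.d. copies of $Y\in\mathbb R^p$. The target $x_\star=[U_\star]$ is the leading $r$-dimensional eigenspace of $\Sigma=\mathbb EYY^{\mathsf T}$. From any $x_0$, the original iteration is
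$$
x_k=R_{x_{k-1}}\{-\eta_k\Psi(x_{k-1};Y_k)\},\qquad \Psi(x;Y)=-(I-P_x)YY^{\mathsf T}U. \tag{1}
$$
Here $\eta_k=\eta_0k^{-\alpha}$ with $\eta_0>0$. The retraction $R$ is either the exponential map or the QR retraction $R_x(\Delta)=\operatorname{span}(U+\Delta)$.

The iterative average is
$$
\bar x_1=x_1,\qquad \bar x_k=R_{\bar x_{k-1}}\{k^{-1}L_{\bar x_{k-1}}(x_k)\}. \tag{2}
$$
We allow two lifts $L$.

- The *logarithmic lift* is $L_x(y)=\operatorname{Log}_x(y)$, set to zero on the cut locus. With the exponential map it gives the exponential average of Chang et al. (2026a).
- The *projector lift* is $L_x(y)=(I-P_x)P_yU$. It is the tangent form of the PCA averaging step of Tripuraneni et al. (2018).

We use one safeguard. At $k=2,4,8,\ldots$, after (2), replace $\bar x_k$ by $x_k$ if $d(\bar x_k,x_k)>1$. This check never changes the iterates and almost surely fires finitely often. The proofs use it only to ensure $\liminf_kd(\bar x_k,x_\star)\le1$. It can be omitted if the averages are assumed to enter a small ball about the target, as they are in Chang et al. (2026a).

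### 2.2 Multiplier trajectories

Let $(W_k)$ be i.i.d. and independent of the data, with
$$
\mu=\mathbb EW>0,\qquad \mathbb EW^2<\infty .
$$
Signed weights are allowed. A multiplier path $x_k^\star$ follows (1) with $\eta_kW_k$ in place of $\eta_k$. It has its own average $\bar x_k^\star$ and its own check.

We call $W$ *standard* if $\mathbb EW=\operatorname{Var}W=1$. We call the path *thinned* if $W\sim\mathrm{Bernoulli}(1/2)$. A thinned path skips observations at random and does not enlarge its remaining steps.

### 2.3 Intervals and regions

Run $B$ paths with independent weights. For a scalar functional $\phi$, let $q_u^\star$ be the empirical $u$-quantile of the differences $\phi(\bar x_n^{\star(b)})-\phi(\bar x_n)$, and let $s$ be their root mean square. The basic and Student intervals at level $1-\tau$ are
$$
[\phi(\bar x_n)-q^\star_{1-\tau/2},\ \phi(\bar x_n)-q^\star_{\tau/2}]
\qquad\text{and}\qquad
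\phi(\bar x_n)\pm t_{B,1-\tau/2}\,s. \tag{3}
$$
Let $d_{(j)}$ be the $j$th smallest of the distances $d(\bar x_n^{\star(b)},\bar x_n)$. The rank ball is
$$
\{x:\ d(x,\bar x_n)\le d_{(j)}\}. \tag{4}
$$
None of these constructions uses the convergence rate.

## 3 Theoretical Results

Choose eigenbases $U_\star,U_\perp$ in which $\Sigma$ has diagonal blocks $\Lambda_1,\Lambda_2$, and identify $T_{x_\star}\mathcal M$ with $\mathbb R^{(p-r)\times r}$. Put
$$
HK=K\Lambda_1-\Lambda_2K,\qquad \xi_k=U_\perp^{\mathsf T}Y_kY_k^{\mathsf T}U_\star=-\Psi(x_\star;Y_k).
$$
Norms are Frobenius norms. We write $\mathcal L^\star$ for the law given the data, $d_{\rm BL}$ for bounded-Lipschitz distance, and $\rightsquigarrow$ for weak convergence.

### 3.1 Conditions and the influence function

**Assumption 3.1 (Heavy-tailed observations).** The eigengap $\gamma=\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma)$ is positive, and $Y=\sqrt S\,X$ with $S$ and $X$ independent. The vector $X$ is bounded and nonzero, and $X/\|X\|$ has a density on the sphere. The variable $S>0$ has mean one and density $p_S$. For some $\beta\in(1,2)$, the function $t^{1+\beta}p_S(t)$ is bounded and tends to $c_0>0$ as $t\to\infty$.

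**Assumption 3.2 (Reflection symmetry).** With $J=2P_{x_\star}-I$, the vectors $JX$ and $X$ have the same law.

**Assumption 3.3 (Step exponent).** We have $0<\alpha<1$. For the logarithmic lift, also $\alpha>\beta/(\beta^2+2\beta-2)$.

Assumptions 3.1 and 3.2 cover centered nondegenerate elliptical laws with an eigengap and a power-tailed radial density. An example is the multivariate $t$ law with $2\beta$ degrees of freedom. The lower bound in Assumption 3.3 is always less than $1/\beta$, and it is at most $1/2$ when $\beta\ge\sqrt2$.

With $\zeta=U_\perp^{\mathsf T}XX^{\mathsf T}U_\star$, the tail measure of the score is
$$
\nu(E)=c_0\,\mathbb E\int_0^\infty\mathbf 1\{t\zeta\in E\}\,t^{-1-\beta}dt .
$$
The population gradient flow is $x\mapsto e^{t\Sigma}x$. It carries the open set $\Omega=\{[U]:\det U_\star^{\mathsf T}U\ne0\}$ to $x_\star$. Write $\ell=L_{x_\star}$ and define
$$
f(x)=\int_0^\infty\ell(e^{t\Sigma}x)\,dt\quad(x\in\Omega),\qquad F(z)=f\{R_{x_\star}(z)\}, \tag{5}
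$$
with $f=0$ off $\Omega$. Near zero, $F$ agrees to first order with the classical influence function $H^{-1}z$. Unlike that function, $F$ belongs to $L^2(\nu)$. Set
$$
\mathcal C(g)=\frac{\int g\otimes g\,d\nu}{1+\alpha(2-\beta)},\qquad V=\mathcal C(F),\qquad
\sigma_n=\begin{cases}n^{-1/2}\eta_n^{\beta/2-1},&\alpha\beta<1,\\ n^{1/\beta-1},&\alpha\beta\ge1.\end{cases}
$$
Finally, with $\mathcal P$ denoting parallel transport, let
$$
Z_n=\sigma_n^{-1}\operatorname{Log}_{x_\star}(\bar x_n),\qquad
T_n^\star=\sigma_n^{-1}\mathcal P_{\bar x_n\to x_\star}\operatorname{Log}_{\bar x_n}(\bar x_n^\star).
$$
We set $T_n^\star=0$ if the transport is not unique. Assumptions 3.1–3.3 are in force in Sections 3.2–3.4.

### 3.2 Limit laws

**Theorem 3.4 (Nonlinear influence expansion).** Under the joint law of data and weights,
$$
\operatorname{Log}_{x_\star}(\bar x_n^\star)=\frac1{\mu n}\sum_{k=1}^n\frac{F(\eta_kW_k\xi_k)}{\eta_k}+o_p(\sigma_n).
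$$
The case $W\equiv1$ gives the expansion of $\bar x_n$.

**Theorem 3.5 (Gaussian, critical and stable limits).** The operator $V$ is positive definite, and $Z_n$ converges to a law with characteristic function $e^{-\psi(a)}$, as follows.

(i) If $\alpha\beta<1$, the limit is $N(0,V)$.

(ii) If $\alpha\beta=1$, then
$$\psi(a)=\beta\eta_0^\beta\int\!\!\int_0^{|\langle a,F(z)\rangle|/\eta_0}\frac{1-\cos u}{u}\,du\,\nu(dz).$$

(iii) If $\alpha\beta>1$, the limit is $\beta$-stable, with $\psi(a)=\int(1-\cos\langle a,H^{-1}z\rangle)\,\nu(dz)$.

In cases (i) and (ii), the sequence $(x_k)$ almost surely does not converge. The batch principal subspace of $n^{-1}\sum_{k\le n}Y_kY_k^{\mathsf T}$ has the rate and limit in (iii).

In case (i), the ratio of the streaming rate to the batch rate is $(n\eta_n^\beta)^{1/2-1/\beta}$, which tends to zero polynomially.

### 3.3 Validity and failure of full-path multipliers

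Put
$$
\bar F(z)=\mu^{-1}\mathbb EF(Wz),\qquad \omega=\mathbb E|W|^\beta,\qquad
D_n=\frac1{n\sigma_n}\sum_{k=1}^n\frac{(\bar F-F)(\eta_k\xi_k)}{\eta_k}.
$$
The vector $D_n$ depends only on the data, so every replicate shares it.

**Theorem 3.6 (Classification of consistent multipliers).** Let $\alpha\beta<1$ and $V^\star=\mu^{-2}\omega V-\mathcal C(\bar F)$. Then
$$
d_{\rm BL}\{\mathcal L^\star(T_n^\star),N(D_n,V^\star)\}\xrightarrow{p}0,\qquad D_n\rightsquigarrow N\{0,\mathcal C(\bar F-F)\}. \tag{6}
$$
The bootstrap is consistent, meaning $d_{\rm BL}\{\mathcal L^\star(T_n^\star),N(0,V)\}\to_p0$, if and only if $\omega=2\mu^2$ and
$$
\mathbb P(W\in E)-\mathbb P(-W\in E)=\mu\mathbf 1\{1\in E\}\quad\text{for all Borel }E\subset(0,\infty). \tag{7}
$$
In particular, no multiplier with mean one is consistent. The only consistent nonnegative multiplier is Bernoulli$(1/2)$.

**Corollary 3.7 (Every standard multiplier undercovers).** Let $\alpha\beta<1$, let $W$ be standard, and let $\phi$ have a nonzero differential at $x_\star$. If $B=B_n\to\infty$, the coverage of the basic interval in (3) converges to a limit that is at most
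$$
\mathbb P\Big\{|N(0,1)|\le z_{1-\tau/2}\sqrt{\omega/(4-\omega)}\Big\},
$$
where $z_u$ is the standard normal quantile. Since $\omega\le2^{\beta/2}<2$, this bound is less than $1-\tau$.

A thinned path is the same as a path with standard weights in $\{0,2\}$ and step constant $\eta_0/2$. With finite variance, the linear expansion of Chang et al. (2026a) does not involve $\eta_0$, so halving it has no first-order effect. Here it decides whether the bootstrap is consistent.

### 3.4 Fixed-path inference

**Theorem 3.8 (Thinned paths in all three regimes).** For any fixed number $B\ge1$ of thinned paths, $(Z_n,T_{n,1}^\star,\ldots,T_{n,B}^\star)$ converges weakly to an exchangeable vector.

(i) For $1\le j\le B$, the coverage of the ball (4) tends to $j/(B+1)$.

(ii) If $\alpha\beta<1$, the $B+1$ limiting components are independent $N(0,V)$. The Student interval in (3) then has limiting coverage $1-\tau$ whenever $\phi$ has a nonzero differential at $x_\star$.

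Thus the largest of 19 thinned-path distances is an asymptotically exact 95% radius. The user does not need to know which regime applies.

### 3.5 Asymmetry and the limits of the Gaussian regime

**Proposition 3.9 (Bias without symmetry).** Under Assumption 3.1 alone, if $0<\alpha<1/\beta$, then
$$
\eta_n^{1-\beta}\operatorname{Log}_{x_\star}(\bar x_n)\xrightarrow{p}\frac1{1-\alpha(\beta-1)}\int\{F(z)-H^{-1}z\}\,\nu(dz).
$$

The integral vanishes under Assumption 3.2. When it is nonzero, the bias dominates, because $\eta_n^{\beta-1}/\sigma_n=(n\eta_n^\beta)^{1/2}\to\infty$.

## 4 Explicit Examples

Let $\Sigma=\lambda I+\gamma P_{x_\star}$ and use the projector lift. Each principal angle follows $\dot\theta=-\gamma\sin\theta\cos\theta$ along the flow, and the singular values of $\ell$ are $\sin\theta\cos\theta$. Hence $f=\gamma^{-1}\operatorname{Log}_{x_\star}$ and
$$
V=\frac{c_0\,\mathbb E(\|\zeta\|^{\beta-2}\zeta\otimes\zeta)}{\gamma^2\{1+\alpha(2-\beta)\}}\int_0^\infty\frac{\theta(t)^2}{t^{1+\beta}}\,dt .
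$$
Here $\theta(t)=\arctan t$ for the QR retraction and $\theta(t)=\operatorname{dist}(t,\pi\mathbb Z)$ for the exponential map. The behavior of the retraction on long steps therefore enters the first-order covariance.

For $p=2$, the QR retraction and the projector lift, the integral in Proposition 3.9 is a nonzero multiple of $\mathbb E\{\operatorname{sgn}(\zeta)|\zeta|^\beta\}$. So Assumption 3.2 cannot simply be dropped.

The table evaluates Theorem 3.5 and Corollary 3.7 for multivariate $t$ data and nominal 95% basic intervals. The coverage entries are analytic bounds, rounded upward. No simulations were run.

| Degrees of freedom | Gaussian regime | Streaming rate | Batch rate | Coverage, $W\sim\mathrm{Exp}(1)$ | Coverage, any standard $W$ |
|---|---|---|---|---|---|
| 2.5 | $\alpha<4/5$ | $n^{-1/2+3\alpha/8}$ | $n^{-1/5}$ | $\le0.79$ | $\le0.88$ |
| 3 | $\alpha<2/3$ | $n^{-1/2+\alpha/4}$ | $n^{-1/3}$ | $\le0.84$ | $\le0.91$ |
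| 3.5 | $\alpha<4/7$ | $n^{-1/2+\alpha/8}$ | $n^{-3/7}$ | $\le0.90$ | $\le0.93$ |

## 5 Concluding Remarks

On the Grassmann manifold, averaging restores a Gaussian limit when the score has infinite variance. The nonlinearity responsible for this also invalidates every standard multiplier, and thinning is the only nonnegative choice that remains consistent.

We have not removed the lower bound on $\alpha$ for the logarithmic lift, or the check on the average. We also have not treated averaging with the inverse QR retraction, which is unbounded near the cut locus.

## Appendix A: Proofs

### A.1 Conventions and one-step estimates

We treat a general multiplier path and omit its superscript. Let $A_k=W_kS_k$, and let $(\mathcal G_k)$ be the joint filtration. Constants $c,C>0$ may change between lines. Write $|x|=d(x,x_\star)$. Let $c_i,s_i$, $1\le i\le r$, be the cosines and sines of the principal angles between $x$ and $x_\star$. The function $\kappa(x)=\min_ic_i$ is 1-Lipschitz, and $\Omega=\{\kappa>0\}$.

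Away from zero, $A$ has a density bounded by $C|t|^{-1-\beta}$. Thus $\mathbb E|A|^q<\infty$ for $0<q<\beta$. For $u>0$ and all large $t$,
$$
\mathbb E\min(|uA|,|uA|^2)\le Cu^\beta,\qquad \mathbb P(t\le|A|\le2t)\ge ct^{-\beta}. \tag{8}
$$
For $g\in L^1(\nu)$, a change of variables and dominated convergence give
$$
\mathbb E\|g(\eta\xi)\|\le C\eta^\beta\!\int\!\|g\|\,d\nu,\qquad \lim_{\eta\downarrow0}\eta^{-\beta}\mathbb Eg(\eta\xi)=\int g\,d\nu. \tag{9}
$$

We use two standard facts. First, a nonnegative sequence with $u_k\le(1-c\eta_k)u_{k-1}+C\eta_k^{1+a}$ for large $k$ is $O(\eta_k^a)$. This follows by induction, since $\eta_{k-1}/\eta_k=1+o(\eta_k)$. Second, finite-dimensional martingale differences satisfy $\mathbb E\|\sum d_k\|^q\le C\sum\mathbb E\|d_k\|^q$ for $1\le q\le2$ (von Bahr and Esseen, 1965).

Let $\Phi_t(x)=R_x\{-t\Psi(x;X)\}$, so one step applies $\Phi_{\eta_kA_k}$ with $X=X_k$. This map is smooth in $(t,x,X)$ and is $(1+C|t|)$-Lipschitz in $x$. For $|t|\le1$ this follows from $\Phi_0=\mathrm{id}$. For larger $t$ there are two cases.

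- The exponential update is $\exp(t[XX^{\mathsf T},P_x])x$, and the matrix exponential is 1-Lipschitz on skew-symmetric matrices.
- The QR update is the span of a matrix whose singular values are at least one. The span map has differential of norm at most one at such matrices.

Let $\mathsf P_k$ be the transition kernel of step $k$, and put
$$
\mathsf P_{k,j}=\mathsf P_{k+1}\cdots\mathsf P_j,\qquad t_{k,j}=\sum_{i=k+1}^j\eta_i,\qquad G=\mathbb E\Psi(\cdot\,;X).
$$
For smooth $g$ on $\mathcal M$, Taylor's formula and (8) give
$$
\|g\circ\Phi_t-g+tDg[\Psi(\cdot\,;X)]\|\le C_g\min(|t|,t^2),\qquad
\|\mathsf P_kg-g+\mu\eta_kDg[G]\|\le C_g\eta_k^\beta. \tag{10}
$$

We also need a bound near the cut locus. If the largest principal angle $\theta$ between $x=[U]$ and $y$ is below $\pi/2$, then $\operatorname{Log}_xy=\frac12\log\{(2P_y-I)(2P_x-I)\}U$. This known identity can be checked in each principal plane. At a normal matrix, the derivative of a matrix function has norm equal to its largest divided difference in modulus on the spectrum (Higham, 2008, Chapter 3). Here that quantity is at most $2\theta/\sin2\theta$, so
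$$
\|D_{(x,y)}\operatorname{Log}_xy\|\le C/\cos\theta. \tag{11}
$$

### A.2 Global stability

Fix $\rho\in(0,1)$. For a constant $M$ chosen below, put
$$
\delta_k=M\eta_k^{1-1/\beta},\qquad
\mathcal V_k(x)=\prod_{i=1}^r\Big(\frac{1+\delta_k^2}{c_i^2+\delta_k^2}\Big)^{\rho/2}-1 .
$$
Directly from the definition,
$$
c|x|^2\le\mathcal V_k\le C\delta_k^{-r},\qquad 1+\mathcal V_k\ge(\kappa+\delta_k)^{-\rho},\qquad \mathcal V_k\le C|x|^2\ \text{ if }\kappa\ge\tfrac12. \tag{12}
$$
Lemmas A.1–A.3 use only Assumption 3.1 and $0<\alpha<1$.

**Lemma A.1 (Drift through the saddle points).** If $M$ is large enough, then for all large $k$,
$$
\mathsf P_k\mathcal V_k\le(1-c\eta_k)\mathcal V_{k-1}+C\eta_k^\beta .
$$
Consequently, for large $k$ and all $j\ge k$,
$$
\mathbb E\mathcal V_k(x_k)\le C\eta_k^{\beta-1},\qquad \mathsf P_{k,j}\mathcal V_j\le e^{-ct_{k,j}}\mathcal V_k+C\eta_k^{\beta-1}. \tag{13}
$$

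*Proof.* Drop the index $k$, and take it large enough that $\delta\le1/2$. Until $M\ge1$ is chosen, no constant depends on it.

*Step 1: an exact formula.* Put $\Pi=P_{x_\star}+\delta^2I$ and $\Gamma=U^{\mathsf T}\Pi U$. Then $1+\mathcal V$ is a constant multiple of $(\det\Gamma)^{-\rho/2}$. Let $a=U^{\mathsf T}X$, $b=(I-P_x)X$ and $m=\|a\|\|b\|$, which is almost surely positive. Split $b=Uh+b'$ with $h=\Gamma^{-1}U^{\mathsf T}\Pi b$, and set
$$
v=a^{\mathsf T}h,\qquad w=\{(a^{\mathsf T}\Gamma^{-1}a)(b'^{\mathsf T}\Pi b')\}^{1/2}\le C/\delta .
$$
The $\Pi$-Gram matrix of $U+tba^{\mathsf T}$ is
$$
(I+tah^{\mathsf T})\Gamma(I+tha^{\mathsf T})+t^2(b'^{\mathsf T}\Pi b')aa^{\mathsf T}.
$$
Its determinant is $\{(1+tv)^2+t^2w^2\}\det\Gamma$, whereas the ordinary Gram determinant is $1+t^2m^2$.

The map $\Phi_t$ rotates $Ua/\|a\|$ toward $b/\|b\|$ through an angle $\theta$. This angle is $tm$ for the exponential map and $\arctan(tm)$ for QR. In either case $\det\Gamma$ is multiplied by
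$$
Q(t)=\Big(\cos\theta+\frac vm\sin\theta\Big)^2+\frac{w^2}{m^2}\sin^2\theta .
$$

*Step 2: integration over $A$.* Put $\bar v=1+m+|v|$ and $\Upsilon(t)=|\cos\theta+(v/m)\sin\theta|^{-\rho}$, so that $Q^{-\rho/2}\le\Upsilon$. For $|t|\le1/(4\bar v)$, the expression inside the absolute value lies in $[1/2,3/2]$, and
$$
\Upsilon(t)\le1-\rho tv+C\bar v^2t^2 .
$$
For larger $t$ we use
$$
\int_{-T}^T\Upsilon(t)\,dt\le CT(1+mT)^\rho\qquad(T>0). \tag{14}
$$
To prove (14), note that $\int_{-T}^T|1+tv|^{-\rho}dt\le CT$ uniformly in $v$. For QR, $\Upsilon=(1+t^2m^2)^{\rho/2}|1+tv|^{-\rho}$, and (14) follows. For the exponential map with $mT\le\pi/4$, substitute $t'=\tan(tm)/m$. If $mT>\pi/4$, use $\Upsilon\le|\cos(tm-\theta_0)|^{-\rho}$ for a suitable $\theta_0$, and integrate over periods.

Summing (14) over dyadic shells gives $\int_{|t|>1/(4\bar v)}\Upsilon(t)|t|^{-1-\beta}dt\le C\bar v^\beta$. Together with (8) and the density bound for $A$, this yields
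$$
\mathbb E\{\Upsilon(\eta A)\mid X\}\le1-\rho\mu\eta v+C(\eta\bar v)^\beta .
$$
The second square in $Q$ provides a further gain. Suppose $w\ge8\bar v$ and $1/w\le|t|\le2/w$. Then that square is at least $1/4$, so $Q^{-\rho/2}\le\Upsilon-c$. Since $\eta w\le C\eta^{1/\beta}\to0$, (8) gives this range of $t=\eta A$ probability at least $c(\eta w)^\beta$. If instead $w<8\bar v$, the term $(\eta w)^\beta$ can be absorbed into $C(\eta\bar v)^\beta$. In both cases,
$$
\mathbb E\{Q(\eta A)^{-\rho/2}\mid X\}\le1-\rho\mu\eta v+C\eta^\beta(1+|v|^\beta)-c\eta^\beta w^\beta. \tag{15}
$$

*Step 3: integration over $X$.* Choose principal vectors $u_i=c_ie_i+s_ie_i'$ as the columns of $U$, with $e_i\in x_\star$ and $e_i'\perp x_\star$. Put $n_i=s_ie_i-c_ie_i'$ and $y_i=\langle u_i,X\rangle\langle n_i,X\rangle$. Indices with $s_i=0$ contribute nothing below. We have $\Gamma=\operatorname{diag}(c_i^2+\delta^2)$ and $\langle e_i,b\rangle=s_i\langle n_i,X\rangle$. Hence
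$$
v=\sum_i\frac{c_is_iy_i}{c_i^2+\delta^2},\qquad
b'^{\mathsf T}\Pi b'=\delta^2\|b\|^2+\sum_i\frac{\delta^2\langle e_i,b\rangle^2}{c_i^2+\delta^2},\qquad
w\ge\max_i\frac{\delta s_i|y_i|}{c_i^2+\delta^2}.
$$
The eigengap gives
$$
\mathbb Ey_i=c_is_i(e_i^{\mathsf T}\Sigma e_i-e_i'^{\mathsf T}\Sigma e_i')\ge\gamma c_is_i. \tag{16}
$$
Also $\mathbb E|y_i|^\beta\ge c$, by the directional density and compactness of the set of orthonormal pairs.

Let $g=\sum_ic_i^2s_i^2/(c_i^2+\delta^2)$. Then $\mathbb Ev\ge\gamma g$ and $v^2\le Cg/(\kappa^2+\delta^2)$. Because $\eta^{\beta-1}=M^{-\beta}\delta^\beta$, (15) implies
$$
\frac{\mathsf P\mathcal V-\mathcal V}{\eta(1+\mathcal V)}\le-cg+C\eta^{\beta-1}+CM^{-\beta}\Big(\frac{\delta^2g}{\kappa^2+\delta^2}\Big)^{\beta/2}-cM^{-\beta}\mathbf 1\{\kappa\le\delta\}.
$$
By Young's inequality, the third term is at most $cg/2+CM^{-2\beta/(2-\beta)}$, and $2\beta/(2-\beta)>\beta$. Moreover $g\ge3/8$ when $\delta<\kappa\le1/2$. Choose $M$ large and then $\eta$ small. The right side is then below a negative constant throughout $\{\kappa\le1/2\}$. On $\{\kappa>1/2\}$, the third term is $O(\eta^{\beta-1})$ and $\mathcal V\le Cg\le C$. Thus $\mathsf P_k\mathcal V_k\le(1-c\eta_k)\mathcal V_k+C\eta_k^\beta$ everywhere.

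*Step 4: changing the index.* Write $1+\mathcal V_{k-1}=\prod_i(1+o_i)^{\rho/2}$ with $o_i=s_i^2/(c_i^2+\delta_{k-1}^2)$. Passing to $k$ multiplies each $o_i$ by at most $1+C/k$. Therefore
$$
\mathcal V_k-\mathcal V_{k-1}\le\frac Ck(1+\mathcal V_{k-1})\min(1,\max_io_i)\le\frac Ck\mathcal V_{k-1}.
$$
Since $1/k=o(\eta_k)$, the drift inequality follows. Iterating it gives (13). ∎

**Lemma A.2 (Lower moments).** For $1<q<\beta$, $\mathbb E|x_k|^q\le C\eta_k^{q-1}$.

*Proof.* Put $E_k=P_{x_k}-P_{x_\star}$. Its squared norm $2\sum_is_i^2$ is comparable to $|x_k|^2$. Use
$$
\|a+b\|^q\le\|a\|^q+q\|a\|^{q-2}\langle a,b\rangle+C\|b\|^q
$$
with $a=E_{k-1}$ and $b=E_k-E_{k-1}$. Here $\|b\|\le C\eta_k|A_k|$. By (10) and (16),
$$
\langle a,\mathbb E(b\mid\mathcal G_{k-1})\rangle\le-2\mu\gamma\eta_k\sum_ic_i^2s_i^2+C\eta_k^\beta\|a\| .
$$
Also $2\sum_ic_i^2s_i^2\ge\|a\|^2-\|a\|^4$, and $\|a\|^{q+2}\le C\mathcal V_{k-1}(x_{k-1})$. Taking expectations and using (13) gives $\mathbb E\|E_k\|^q\le(1-c\eta_k)\mathbb E\|E_{k-1}\|^q+C\eta_k^q$. ∎

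**Lemma A.3 (Forgetting the initial state).** Let two paths start anywhere at a large time $k$ and use the same observations and weights. Then $\mathbb E\,d(x_j,x_j')\le C\delta_k^{-r}e^{-ct_{k,j}}$ for $j\ge k$.

*Proof.* Put $d_j=d(x_j,x_j')$ and $N_j=1+\mathcal V_j(x_j)+\mathcal V_j(x_j')$. For a unit tangent vector $e$,
$$
\|D\Phi_t[e]\|=1-t\langle e,\nabla_e\Psi\rangle+O\{\min(|t|,t^2)\}.
$$
Since $\nabla G(x_\star)=H\succeq\gamma I$, we get $\mathbb E\|D\Phi_{\eta_jA}[e]\|\le1-c\eta_j$ on a small convex ball about $x_\star$.

If both states lie in this ball, integrate along the geodesic joining them. In conditional expectation, step $j$ multiplies $d$ by at most $1-c\eta_j$. By Lemma A.1 it multiplies $N$ by at most $1+C\eta_j^\beta$. If either state lies outside the ball, then $N\ge1+c$, and the corresponding factors are $1+C\eta_j$ and $1-c\eta_j$.

For small fixed $\varepsilon>0$, Hölder's inequality shows that in both cases $d_j^\varepsilon N_j^{1-\varepsilon}$ contracts in conditional expectation by a factor $1-c\eta_j$. Iterate, using $1\le N_j\le C\delta_j^{-r}$ and $d_j\le Cd_j^\varepsilon$. ∎

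Call $h$ *odd* if $h(Jx)=-h(x)$. Under Assumption 3.2, each $\mathsf P_k$ preserves odd functions.

**Lemma A.4 (Sums of odd functions).** Suppose Assumptions 3.1 and 3.2 hold. Let $h_k$ be odd, with Lipschitz constants growing at most polynomially in $k$. Suppose that, for some $\varepsilon>0$ and all large $k$,
$$
\|h_k\|\le\varepsilon\mathcal V_k^{1/2}+C'\eta_k^{\beta-1}.
$$
Then, with $C$ independent of $\varepsilon$, $C'$ and $(h_k)$,
$$
\limsup_n\frac1{n\eta_n^{\beta-2}}\,\mathbb E\Big\|\sum_{k\le n}h_k(x_k)\Big\|^2\le C\varepsilon^2 .
$$

*Proof.* We may omit finitely many terms. Constants $C''$ may depend on $(h_k)$. Put $u_k=\eta_k^{(\beta-1)/2}$. For large $k$ and $j\ge k$, (13) and Jensen's inequality give
$$
\mathbb E\|h_k(x_k)\|^2\le C\varepsilon^2u_k^2,\qquad
\|\mathsf P_{k,j}h_j\|\le\varepsilon(e^{-ct_{k,j}}\mathcal V_k^{1/2}+Cu_k).
$$
By (12), $\mathcal V_k^{1/2}\le C(|x|+\mathcal V_k)$. Since $\beta<2$, we can choose $q<\beta$ with $1-1/q>(\beta-1)/2$. Lemma A.2 then gives $\mathbb E\|h_k(x_k)\|\le C''u_kk^{-a}$ for some $a>0$. Writing $C_{kj}=|\mathbb E\langle h_k(x_k),h_j(x_j)\rangle|$, we obtain
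$$
C_{kj}\le C\varepsilon^2u_k^2e^{-ct_{k,j}}+C''u_k^2k^{-a}. \tag{17}
$$
Oddness gives $2\mathsf P_{k,j}h_j(x)=\mathsf P_{k,j}h_j(x)-\mathsf P_{k,j}h_j(Jx)$. Lemma A.3 therefore also yields
$$
C_{kj}\le C''j^{C''}e^{-ct_{k,j}}. \tag{18}
$$
Fix $0<a'<\min(a,1-\alpha)$. Use (17) for $j\le k+k^{\alpha+a'}$. For larger $j$ we have $t_{k,j}\ge cj^{a'}$, and we use (18). The result is $\sum_{j\ge k}C_{kj}\le\{C\varepsilon^2+o(1)\}\eta_k^{\beta-2}$. Sum over $k\le n$. ∎

### A.3 The iterative average

Put $m_n=n^{-1}\sum_{k\le n}\ell(x_k)$, $v_n=\operatorname{Log}_{x_\star}(\bar x_n)$ and $w_n=v_n-m_n$.

**Lemma A.5 (Comparison with the linear average).** Suppose Assumption 3.1 holds and $0<\alpha<1$.

(i) Almost surely, the check fires finitely often and $|\bar x_n|=O(n^{-c})$.

(ii) We have $w_n=O_p(\eta_n^{\beta-1})$.

(iii) Let $\varsigma_n$ be a positive multiple of a power of $n$, with $n^{\alpha-1}+\mathbb E\|m_n\|=O(\varsigma_n)$. For the logarithmic lift, assume also $\eta_n^{\beta-1}\delta_n^\rho=o(\varsigma_n)$. Then $w_n=o_p(\varsigma_n)$.

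*Proof.* (i) By Lemma A.2, almost surely $|x_{2^j}|\to0$ and $\sum_kk^{\varepsilon-1}|x_k|<\infty$ for small $\varepsilon>0$. The ball $\{|x|\le3/2\}$ lies within the injectivity radius $\pi/2$. On it, both lifts satisfy
$$
\|L_x(y)-L_x(x_\star)\|\le C|y|,\qquad \langle L_x(x_\star),\operatorname{Log}_xx_\star\rangle\ge c|x|^2 .
$$
For large $k$, an update (2) starting in this ball therefore obeys
$$
|\bar x_k|^2\le(1-c/k)|\bar x_{k-1}|^2+C|x_k|/k+C/k^2. \tag{19}
$$
The check ensures $|\bar x_{2^j}|\le1+o(1)$. The errors in (19) are summable, so the average then stays in the ball, and its squared distance can increase by only $o(1)$ before the check next fires.

If the check fires at a sufficiently late time, the distance becomes $o(1)$ and remains so, and the check never fires again. Thus (19) holds for all large $k$. Multiplying it by $k^\varepsilon$, with $\varepsilon<c$, and summing proves (i).

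(ii) Let $\tilde L(v,y)$ express $L_{\operatorname{Exp}_{x_\star}v}(y)$ in normal coordinates at $x_\star$. For small $v$ it is bounded, with $\tilde L(0,y)=\ell(y)$ and $D_v\tilde L(0,x_\star)=-I$. It is smooth for all $y$ for the projector lift, and for $\kappa(y)\ge1/2$ for the logarithmic lift. Hence, for all large $k$,
$$
kw_k=(k-1)w_{k-1}+e_k,
$$
$$
\|e_k\|\le C\Big[\frac1k+\|v_{k-1}\|^2+\|v_{k-1}\||x_k|+\mathbf 1\{\kappa(x_k)<\tfrac12\}\min\Big\{1,\frac{\|v_{k-1}\|}{\kappa(x_k)}\Big\}\Big]. \tag{20}
$$
The last term is needed only for the logarithmic lift. It follows from (11) when $\|v_{k-1}\|\le\kappa(x_k)/2$, and from boundedness otherwise.

We use the discrete Gronwall inequality in the following form. If $\|e_k\|\le a_k\|w_{k-1}\|+b_k$ for large $k$ and $\sum a_k/k<\infty$ almost surely, then almost surely
$$
n\|w_n\|=O\Big(1+\sum_{k\le n}b_k\Big). \tag{21}
$$
The last term of (20) is at most $C|x_k|^2$, and $\|v_k\|^2\le2\|v_k\|\|w_k\|+\|m_k\|^2$. By (i), we may therefore take $a_k=C\|v_{k-1}\|$ and $b_k=C(k^{-1}+\|m_{k-1}\|^2+|x_k|^2)$. Jensen's inequality and (13) give $\mathbb Eb_k\le C\eta_k^{\beta-1}$, which proves (ii).

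(iii) For $\kappa<1/2$, concavity and (12) give
$$
\min\Big\{1,\frac{\|v\|}\kappa\Big\}\le\Big(\frac{\|v\|+\delta_k}{\kappa+\delta_k}\Big)^\rho\le C(\delta_k^\rho+\delta_k^{\rho-1}\|v\|)\mathcal V_k .
$$
Put $a_k'=|x_k|+\delta_k^{\rho-1}\mathcal V_k(x_k)$. Its mean decays polynomially, since $\mathbb E\mathcal V_k(x_k)\le C\delta_k^\beta$. So (21) applies with
$$
a_k=C(\|v_{k-1}\|+a_k'),\qquad b_k=a_k\|m_{k-1}\|+C/k+C\delta_k^\rho\mathcal V_k(x_k).
$$
The last summand is absent for the projector lift. By (i), (13) and the hypotheses, every part of $\sum b_k$ except possibly $\sum a_k'\|m_{k-1}\|$ is $o_p(n\varsigma_n)$.

For that part, let $k'=k-\lceil k^{\alpha+\varepsilon}\rceil$ with $\varepsilon>0$ small. By (12) and (13), $\mathbb E\{\mathcal V_k(x_k)\mid\mathcal G_{k'}\}\le C\eta_k^{\beta-1}$. Hence $\mathbb E(a_k'\mid\mathcal G_{k'})\le Ck^{-2\varepsilon}$. Since $\ell$ is bounded,
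$$
\|m_{k-1}-m_{k'}\|\le Ck^{\alpha+\varepsilon-1}\le Ck^\varepsilon\varsigma_k .
$$
Therefore $\mathbb E(a_k'\|m_{k-1}\|)\le Ck^{-\varepsilon}\varsigma_k$, which completes the proof. ∎

### A.4 Proof of the influence expansion

*Properties of $f$.* On $\Omega$, use the chart $K=U_\perp^{\mathsf T}U(U_\star^{\mathsf T}U)^{-1}$. In this chart the flow is $e^{-tH}K$, and $J$ acts by $K\mapsto-K$. Both lifts are smooth and odd, with $\ell=K+O(\|K\|^3)$ and $\|\ell\|\le C\min(1,\|K\|)$. It follows from (5) that $f$ is smooth and odd on $\Omega$, and that
$$
Df[G]=\ell,\qquad Df(x_\star)=H^{-1},\qquad \|f\|\le C\log(1+\|K\|). \tag{22}
$$
For rank-one $z$, the point $R_{x_\star}(z)$ has $\|K\|=\|z\|$ for QR and $\|K\|=|\tan\|z\||$ for the exponential map. The measure $\nu$ is carried by rank-one matrices, and its radial density is a multiple of $t^{-1-\beta}$. Hence $F\in L^2(\nu)$, and $F(z)-H^{-1}z$ is $\nu$-integrable.

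*Proof of Theorem 3.4.* For the logarithmic lift, choose $\rho$ so close to one that
$$
\eta_n^{\beta-1}\delta_n^\rho=o(\sigma_n). \tag{23}
$$
This is automatic when $\alpha\beta\ge1$. Otherwise it is possible if $\alpha(\beta-1/\beta)>\frac12-\alpha(1-\beta/2)$, which is Assumption 3.3.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. For large $N$, define
$$
f_N=f\,\chi(\|K\|/N),\qquad F_N=f_N\circ R_{x_\star},\qquad h^N=\ell-Df_N[G].
$$
The function $f_N$ extends by zero to a smooth odd function on $\mathcal M$. By (22), $h^N$ vanishes on $\{\|K\|\le N\}$ and is bounded by $C\log N$. Where it is nonzero, $\kappa\le\sqrt r/N$, so $\mathcal V_k\ge cN^\rho$ for large $k$. Thus, for large $k$,
$$
\|h^N\|\le\varepsilon_N\min(\mathcal V_k^{1/2},\mathcal V_k),\qquad \varepsilon_N=CN^{-\rho/2}\log N. \tag{24}
$$
Put $\Delta_k=f_N(x_k)-\mathsf P_kf_N(x_{k-1})$ and $g_k=\mathsf P_kf_N-f_N+\mu\eta_kDf_N[G]$. The functions $g_k$ are odd and uniformly Lipschitz, and $\|g_k\|\le C_N\eta_k^\beta$ by (10). We have the exact identity
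$$
\mu\ell(x_{k-1})=\frac{f_N(x_{k-1})-f_N(x_k)}{\eta_k}+\frac{\Delta_k}{\eta_k}+\Big(\mu h^N+\frac{g_k}{\eta_k}\Big)(x_{k-1}). \tag{25}
$$
Summed over $k\le n$, the left side is $\mu nm_n+O(1)$. We estimate the three sums on the right.

*The first sum.* Summation by parts and Lemma A.2 bound its $L^1$ norm by $C_Nn^{\alpha/q}$. If $\alpha\beta\le1$, then $n\sigma_n\ge cn^\alpha$. If $\alpha\beta>1$, choose $q\in(\alpha\beta,\beta)$. In both cases the bound is $o(n\sigma_n)$.

*The second sum.* The function $f_N\circ\Phi_t-f_N$ is bounded and $C_N|t|$-Lipschitz. At $t=\eta_kA_k$, its value at $x_\star$ is $F_N(\eta_kW_k\xi_k)$, which has mean zero by symmetry. Hence $\Delta_k-F_N(\eta_kW_k\xi_k)$ is the conditionally centered version of a variable bounded by
$$
C_N\min(1,\eta_k|A_k||x_{k-1}|).
$$
Consider $\sum\eta_k^{-1}\{\Delta_k-F_N(\eta_kW_k\xi_k)\}$.

- If $\alpha\beta\le1$, (8) bounds its second moment by $C_N\sum\eta_k^{\beta-2}\mathbb E|x_{k-1}|^\beta=o(n^2\sigma_n^2)$.
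- If $\alpha\beta>1$, its $q$th moment is at most $C_N\sum\mathbb E|x_{k-1}|^q=O(n^{1-\alpha(q-1)})$. This is $o(n^{q/\beta})$ for $q$ close to $\beta$.

*The third sum.* If $\alpha\beta>1$, (13) and (24) bound its $L^1$ norm by $C_Nn\eta_n^{\beta-1}=o(n\sigma_n)$.

Suppose $\alpha\beta\le1$. For the projector lift, $h^N$ is smooth, and Lemma A.4 bounds the $L^2$ norm by $\{C\varepsilon_N+o(1)\}n\sigma_n$. For the logarithmic lift, first replace $h^N$ at time $k$ by $h^N\min(1,\kappa/\delta_k)$. This function is odd and, by (11), is $C_N/\delta_k$-Lipschitz, so Lemma A.4 applies again. By (12), (13) and (23), the $L^1$ cost of the replacement is at most
$$
C_N\sum_{k\le n}\mathbb P\{\kappa(x_k)\le\delta_k\}\le C_N\sum_{k\le n}\delta_k^\rho\eta_k^{\beta-1}=o(n\sigma_n).
$$

*Removing the cutoff.* The sum $\sum\eta_k^{-1}(F-F_N)(\eta_kW_k\xi_k)$ has independent symmetric terms. If $\alpha\beta\le1$, (9) bounds its $L^2$ norm by $Cn\sigma_n\|F-F_N\|_{L^2(\nu)}$, and the last factor tends to zero as $N\to\infty$. If $\alpha\beta>1$, then $\sum\eta_k^\beta<\infty$, so almost surely only finitely many terms are nonzero.

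Let $n\to\infty$ and then $N\to\infty$. This proves the expansion with $m_n$ on the left. When $\alpha\beta\le1$, the same bounds give $\mathbb E\|m_n\|=O(\sigma_n)$, and Lemma A.5(iii) transfers the expansion to $v_n$. When $\alpha\beta>1$, Lemma A.5(ii) does so, because $\eta_n^{\beta-1}=o(\sigma_n)$. ∎

### A.5 Proof of the limit laws

Put $\pi_{nk}=(n\sigma_n\eta_k)^{-1}$.

**Lemma A.6 (Triangular arrays).** Let $\alpha\beta<1$. For odd $g\in L^2(\nu)$, the array $\pi_{nk}g(\eta_k\xi_k)$ satisfies the Lindeberg condition, and its row sums converge weakly to $N\{0,\mathcal C(g)\}$. For $g\in L^1(\nu)$,
$$
\sum_{k\le n}\pi_{nk}^2\,g(\eta_k\xi_k)\xrightarrow{p}\frac{\int g\,d\nu}{1+\alpha(2-\beta)} .
$$

*Proof.* We have $\max_k\pi_{nk}=\pi_{nn}=(n\eta_n^\beta)^{-1/2}\to0$ and $\sum_k\pi_{nk}^2\eta_k^\beta\to\{1+\alpha(2-\beta)\}^{-1}$. By (9), the covariances in the first claim converge. The Lindeberg sum is at most $C\int\|g\|^2\mathbf 1\{\pi_{nn}\|g\|>\varepsilon\}\,d\nu\to0$.

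In the second claim, (9) gives convergence of the means. For bounded integrable $g$, the variance is $O(\pi_{nn}^2)$. The general case follows by approximation in $L^1(\nu)$. ∎

*Proof of Theorem 3.5.* If $\langle a,Va\rangle=0$, then almost surely $\langle a,F(t\zeta)\rangle=0$ for almost every $t$. Letting $t\downarrow0$ gives $\langle H^{-1}a,\zeta\rangle=0$ almost surely. A nonzero quadratic form in $X$ vanishes with probability zero, so $a=0$. Thus $V$ is positive definite.

By Theorem 3.4, $Z_n=\sum_k\Xi_{nk}+o_p(1)$, where the $\Xi_{nk}=\pi_{nk}F(\eta_k\xi_k)$ are independent and symmetric. It suffices to show that
$$
\sum_{k\le n}\mathbb E(1-\cos\langle a,\Xi_{nk}\rangle)\to\psi(a), \tag{26}
$$
with summands tending to zero uniformly in $k$. In case (i), this follows from Lemma A.6, with $\psi(a)=\frac12\langle a,Va\rangle$.

In case (ii), $\pi_{nk}=\eta_0^{-1}(k/n)^{1/\beta}$ and $\eta_k^\beta=\eta_0^\beta/k$. The $k$th summand is at most $Ck^{-1}(k/n)^{2/\beta}\le C/n$. Dominated convergence, as in (9), gives the limit
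$$
\eta_0^\beta\int_0^1\!\!\int\{1-\cos(\eta_0^{-1}u^{1/\beta}\langle a,F(z)\rangle)\}\,\nu(dz)\,\frac{du}u .
$$
A change of variables turns this into the stated exponent.

In case (iii), almost surely $\eta_k\|\xi_k\|\le1$ for all large $k$. At those indices, $\|\eta_k^{-1}F(\eta_k\xi_k)-H^{-1}\xi_k\|$ is at most $C\eta_k\|\xi_k\|^2\mathbf 1\{\eta_k\|\xi_k\|\le1\}$, whose mean is $O(\eta_k^{\beta-1})$. Hence $\sum_k\|\Xi_{nk}-n^{-1/\beta}H^{-1}\xi_k\|\to_p0$. We may therefore redefine $\Xi_{nk}=n^{-1/\beta}H^{-1}\xi_k$, and (26) follows from (9).

A step has length at least $1/2$ whenever $\eta_kS_km\in[0.6,1.2]$, with $m$ as in Lemma A.1. The variable $m$ is bounded and satisfies $\mathbb Em^\beta\ge c$ uniformly in the state. By (8), this event has conditional probability at least $c\eta_k^\beta$ for large $k$. If $\alpha\beta\le1$, the conditional Borel–Cantelli lemma shows that it occurs infinitely often.

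Finally, the sample second-moment matrix differs from $\Sigma$ by $O_p(n^{1/q-1})$ for every $1<q<\beta$. The leading eigenspace is smooth at $\Sigma$, with differential $E\mapsto H^{-1}(U_\perp^{\mathsf T}EU_\star)$. The batch error is therefore $n^{-1}\sum H^{-1}\xi_k+O_p(n^{2/q-2})$. Take $q$ close to $\beta$. ∎

### A.6 Proofs of the bootstrap results

For small $a,b\in T_{x_\star}\mathcal M$, the transported logarithm from $\operatorname{Exp}_{x_\star}a$ to $\operatorname{Exp}_{x_\star}b$ is $b-a+O(\|a\|^2+\|b\|^2)$. Both averages are $O_p(\sigma_n)$ from $x_\star$. This follows from Theorem 3.4, using (9) if $\alpha\beta\le1$ and the linearization in case (iii) above otherwise. Consequently,
$$
T_n^\star=\sum_{k\le n}\pi_{nk}\{\mu^{-1}F(\eta_kW_k\xi_k)-F(\eta_k\xi_k)\}+o_p(1). \tag{27}
$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability.

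*Proof of Theorem 3.6.* Put $g(w,z)=\mu^{-1}F(wz)-\bar F(z)$. By (27),
$$
T_n^\star-D_n=\sum_k\pi_{nk}\,g(W_k,\eta_k\xi_k)+o_p(1).
$$
Given the data, the summands are independent and centered. The scaling and symmetry of $\nu$ give $\mathcal C\{F(w\,\cdot)\}=|w|^\beta V$. Hence $\bar F\in L^2(\nu)$ and $\mathbb E\int\|g(W,z)\|^2\nu(dz)<\infty$.

By Lemma A.6, the conditional covariance converges in probability to $V^\star$. The mean of the conditional Lindeberg sum is at most
$$
C\,\mathbb E\int\|g(W,z)\|^2\mathbf 1\{\pi_{nn}\|g(W,z)\|>\varepsilon\}\,\nu(dz)\to0 .
$$
The Lindeberg–Feller theorem, applied along almost surely convergent subsequences, gives the first part of (6). Lemma A.6 gives the second.

By (6), consistency holds exactly when $\mathcal C(\bar F-F)=0$ and $V^\star=V$. Equivalently, $\bar F=F$ holds $\nu$-almost everywhere and $\omega=2\mu^2$. Since $F$ is odd, (7) implies $\bar F=F$.

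Conversely, suppose $\bar F=F$ almost everywhere. Then there is a rank-one $z$ such that $\mathbb EF(tWz)=\mu F(tz)$ for almost every $t>0$. By (22), the integral
$$
I(u)=\int_0^\infty F(tz)\,t^{-1-u}dt
$$
converges absolutely for $0<u<1$. Moreover, $(1-u)I(u)\to H^{-1}z\ne0$ as $u\uparrow1$. Fubini's theorem and oddness give
$$
\mathbb E\{\operatorname{sgn}(W)|W|^u\}\,I(u)=\mu I(u).
$$
Thus $\mathbb E\{\operatorname{sgn}(W)|W|^u\}=\mu$ on an interval. The identity extends analytically to $0<\operatorname{Re}u<2$, and by continuity to the imaginary axis. After the substitution $w=e^y$, the two finite signed measures in (7) have the same Fourier transform. They are therefore equal.

Condition (7) forces $\mathbb P(W=1)\ge\mu$. If $\mu=1$, then $W\equiv1$, which violates $\omega=2\mu^2$. If $W\ge0$, then (7) makes $W$ Bernoulli$(\mu)$, and $\omega=2\mu^2$ gives $\mu=1/2$. ∎

*Proof of Corollary 3.7.* Let $a$ be the gradient of $\phi$ at $x_\star$, and put $\|g\|_a^2=\langle a,\mathcal C(g)a\rangle$. Rescale $\phi$ so that $\|F\|_a=1$, and let $y=\|\bar F\|_a$. Then $y^2\le\omega\le(\mathbb EW^2)^{\beta/2}=2^{\beta/2}$. By (6), the delta method and the conditional Glivenko–Cantelli theorem,
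$$
q_u^\star/\sigma_n=\langle a,D_n\rangle+z_u(\omega-y^2)^{1/2}+o_p(1).
$$
Up to $o_p(1)$ errors in the endpoints, coverage is the event
$$
|\langle a,Z_n-D_n\rangle|\le z_{1-\tau/2}(\omega-y^2)^{1/2}.
$$
By Lemma A.6, $\langle a,Z_n-D_n\rangle$ is asymptotically centered normal with standard deviation $\|2F-\bar F\|_a\ge2-y>0$. The coverage therefore converges. The bound follows from
$$
\omega(2-y)^2-(4-\omega)(\omega-y^2)=(2y-\omega)^2\ge0 .\qquad∎
$$

*Proof of Theorem 3.8.* For thinned paths, (27) becomes $T_{n,b}^\star=\sum_k\epsilon_{kb}\Xi_{nk}+o_p(1)$, where the $\epsilon_{kb}=2W_k^{(b)}-1$ are independent symmetric signs. By (26) and evenness of $\psi$, the joint characteristic function converges to
$$
\exp\Big\{-\mathbb E\,\psi\Big(\sum_{b=0}^B\epsilon_ba_b\Big)\Big\},
$$
with independent signs $\epsilon_0,\ldots,\epsilon_B$. This expression is continuous and symmetric in its arguments, so the limit $(T_0,\ldots,T_B)$ exists and is exchangeable. When $\psi$ is quadratic the expression factorizes, and the delta method then proves (ii).

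For (i), it remains to exclude ties. The pair $(T_0,T_1)$ has the law of $(E+E',E-E')$, where $E,E'$ are independent with exponent $\psi/2$. In all three regimes, $\psi(ta)\to\infty$ as $|t|\to\infty$ for every $a\ne0$. In the critical case this follows from monotone convergence and positive definiteness of $V$. A law whose characteristic function vanishes at infinity has no atoms, so $\langle a,E\rangle$ has none.

It follows that $\|T_0\|^2-\|T_1\|^2=4\langle E,E'\rangle$ is almost surely nonzero. The rank of $\|T_0\|$ among the $B+1$ norms is therefore uniform, and the coverage of (4) tends to $j/(B+1)$. ∎

### A.7 Proof of the bias proposition

*Proof of Proposition 3.9.* Take $W\equiv1$. Neither (24) nor (25) uses Assumption 3.2. Sum (25) over $k\le n$ and divide by $n\eta_n^{\beta-1}$.

Before division, the first sum is $O(\eta_n^{-1})$ by summation by parts. The second has $L^2$ norm $O(n\sigma_n)$, since $\mathbb E\|\Delta_k\|^2\le C_N\eta_k^\beta$. Both vanish after division, because $n\eta_n^\beta\to\infty$. By (13) and (24), the term $h^N$ contributes at most $C\varepsilon_N+o(1)$ in $L^1$.

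The functions $\eta_k^{-\beta}g_k$ are uniformly bounded. By the first bound in (10) and dominated convergence,
$$
\eta_k^{-\beta}g_k(x)\to b_N=\int\{F_N(z)-H^{-1}z\}\,\nu(dz)\qquad(k\to\infty,\ x\to x_\star).
$$
Since $x_k\to_px_\star$, this term contributes $b_N/\{1-\alpha(\beta-1)\}$ in the $L^1$ limit.

Letting $N\to\infty$ proves the claim for $m_n$, and also gives $\mathbb E\|m_n\|=O(\eta_n^{\beta-1})$. Lemma A.5(iii) with $\varsigma_n=\eta_n^{\beta-1}$ transfers the claim to $\bar x_n$. ∎
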